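\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multiscale optimization in polylogarithmic memory:\\ linear time and a separation from single-scale methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

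\begin{abstract}
Solvers for a continuous optimization problem discretized on $N$ grid points normally store vectors of length $N$. This paper shows that a multiscale method can write out the entire solution, to discretization accuracy in the energy norm, in $O(N)$ operations with only polylogarithmically many words of working memory. The result covers smooth, uniformly convex variational problems in every dimension, including nonlinear systems. It also covers smoothness-regularized problems with nonnegativity constraints in one and two dimensions. The method anchors each scale to its warm start and regenerates fine-grid values instead of storing them. Access to the coarse problems gives a provable advantage over all single-scale algorithms. For the planar Poisson problem with mesh size $h$, the multiscale method reaches $L^2$ error $h^{3/2}$ in linear time. An algorithm with $M$ bits of memory that sees only the finest discretization needs order $N\log N/\log M$ data accesses for the same task, and this bound is tight.
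\end{abstract}

\noindent\textbf{Key words.} continuous optimization, multigrid methods, segmental refinement, time--space tradeoffs

\noindent\textbf{AMS subject classifications.} 65K10, 65N55, 65Y20, 68Q17

\section{Introduction}

An optimization problem over functions on $\Dc=[0,1]^d$,
\begin{equation}\label{P}
\min_f\{\Lc(f)\mid f\in\Cc\},\tag{P}
\end{equation}
is usually solved by discretizing it on a grid of $N$ points. The attainable resolution is then limited by memory as well as time, because the solver holds at least one iterate of length $N$.

Richardson, Marusenko, and Friedlander~\cite{RMF} study a method that works through dyadic discretizations of \eqref{P} from coarse to fine. They give conditions under which it is cheaper than running the same inner solver on the finest grid, and they observe in experiments that it also allocates less memory. Their work raises two questions. How little memory does a multiscale method need? And do the coarse problems give an advantage over \emph{every} single-scale algorithm, or only over a particular one?

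This paper answers both. Polylogarithmic memory suffices, with no loss in the order of the running time. With that much memory, there is a basic task that the multiscale method completes in linear time and that no single-scale algorithm does.

\subsection{Contributions}

\begin{itemize}
\item \emph{Convergence with limited returns to coarse grids} (Sections~\ref{s-method} and~\ref{s-conv}). A penalty that ties each scale to its warm start lets the solver at scale $s$ work with only $O(s+1)$ grids, where $s=0$ is finest. The method still reaches discretization accuracy (Theorem~\ref{t-error}).

\item \emph{Nonlinear and constrained problems} (Section~\ref{s-rel}). The analysis needs one inequality between neighbouring scales. We prove it for quasilinear problems in any dimension and for problems with nonnegativity constraints when $d\le2$.

\item \emph{Linear time in polylogarithmic memory} (Section~\ref{s-cost}). Any local computation on a grid hierarchy can be run in small memory, at a price determined by how far it later returns toward the coarse grids (Theorem~\ref{t-sim}). For our method the total is $O(N)$ (Theorem~\ref{t-main}). Without regularity assumptions or coarse problems, the time is $O(N^{1+\delta})$ for any $\delta>0$.

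\item \emph{Separation from single-scale algorithms} (Section~\ref{s-lower}). For the planar Poisson problem, single-scale algorithms with $M$ bits of memory need $\Theta(N\log N/\log M)$ data accesses (Theorem~\ref{t-lower}). The lower bound permits randomization, adaptive access, any output order, and unlimited computation.
\end{itemize}

\begin{remark}[Scope]
The results are asymptotic. The exponent in the polylogarithmic memory bound is large and has not been optimized, and we report no experiments. Linear time assumes that the data of each discretized problem are available at unit cost per entry, as when the problem is re-discretized from formulas. The only inequality constraint treated is nonnegativity, for $d\le2$.
\end{remark}

\subsection{Related work}

The closest earlier idea is Brandt's \emph{segmental refinement}~\cite[\S7.5]{Brandt}, \cite[\S8.7]{BL}, which sweeps through the fine grids of full multigrid without retaining them and was predicted to need polylogarithmic storage. Adams~\cite{Adams} and Adams, Brown, Knepley, and Samtaney~\cite{ABKS} test it on Poisson problems. The latter find that its accuracy depends on a subdomain size absent from the earlier analysis, and they conjecture that a modified scheme is asymptotically exact. Bauer, Kohl, McCormick, and Tamstorf~\cite{BKMT} reduce the storage of full multigrid to $O(N)$ bits. We know of no published proof that the full solution can be produced in linear time and polylogarithmic memory. Our method establishes this in the energy norm, although it is not Brandt's algorithm.

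A second line of work supplies the inner solver and the schedule. Spending more iterations on coarser scales is the principle of cascadic multigrid~\cite{BD}, which was applied to variational inequalities in~\cite{BBS}. Our update is a truncated Bramble--Pasciak--Xu iteration~\cite{BPX} combined with Tai's constraint decomposition~\cite{Tai}, and our penalty is that of the proximal point method. For quadratic Laplacian objectives with sign constraints, Chen, Peng, and Wang~\cite{CPW} obtain nearly linear time on general graphs. All of these methods store the fine iterate.

Finally, our recomputation scheme combines overlapping tiles, as in out-of-core relaxation~\cite{LRT}, with recursive checkpointing~\cite{Griewank}. The lower bound starts from the time-block method of Borodin and Cook~\cite{BC}, which we apply at many length scales at once. The matching upper bound uses far-field compression as in the fast multipole method~\cite{GR}.

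\section{The anchored multiscale method}\label{s-method}

\subsection{Motivating example}\label{s-example}

Consider recovering a density from finitely many polynomial measurements $\mathcal A(f)$:
\begin{equation}\label{e-example}
\min_{f\ge0}\ \tfrac12\norm{\mathcal A(f)-y}^2+\tfrac\lambda2\int_\Dc|\nabla f|^2+\tfrac{\lambda'}2\Big(\int_\Dc f-1\Big)^2,\qquad \lambda,\lambda'>0 .
\end{equation}
This is the example of~\cite[\S2.1]{RMF}, with the unit mass imposed by a fixed penalty. The problem is described by a few numbers, and its discretization on any grid can be generated entry by entry. Only the iterates occupy memory. They cannot simply be computed one region at a time, because the regularizer, the measurements, and the unknown set $\{f=0\}$ couple all regions.

\subsection{Discretization and cost model}

For a scale $s\in\{0,\dots,S\}$, with $S\ge1$, let $h_s=2^{s-S}$. The grid $\Dc\cap h_s\mathbb Z^d$ has $N_s\asymp2^{-ds}N$ points, where $N=N_0$ and $h=h_0$. Let $V$ be $H^1$ or $H^1_0$ on $\Dc$, with values in a fixed Euclidean space. Operations on values are taken componentwise.

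Let $V_s\subset V$ consist of the continuous piecewise linear functions on the Kuhn triangulation of the grid. We write $x[z]$ for nodal values and $\phi_{s,z}$ for hat functions. The inclusion $V_{s+1}\subset V_s$ is midpoint linear interpolation. The $L^2$ and $H^1$ norms are $\norm\cdot_0$ and $\norm\cdot_1$, and $\norm\cdot_\theta$ is the norm of the interpolation space $[L^2,V]_\theta$. The problem at scale $s$ is
\begin{equation}\label{Ps}
\min_x\{\Lc_s(x)\mid x\in\Cc_s\}.\tag{$\mathrm P_s$}
\end{equation}
Its solution is $x_s^*$, and $\gap_s(x)=\Lc_s(x)-\Lc_s(x_s^*)$.

\begin{assumption}[Standing Assumptions]\label{a-main}\leavevmode
\begin{enumerate}
\item[(a)] Either $\Cc_s=V_s$ for all $s$, or $d\le2$ and $\Cc_s=\{x\in V_s\mid x\ge0\}$ for all $s$.
\item[(b)] Each $\Lc_s$ is $\mu$-strongly convex and $\Lambda$-smooth on $(V_s,\norm\cdot_1)$, with $\mu$ and $\Lambda$ independent of the grid.
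\item[(c)] The partial derivative $\ip{\Lc_s'(x)}{\phi_{s,z}}$ can be computed in $O(1)$ operations from the values of $x$ at $z$ and its neighbours, together with $O(1)$ measurements $\sum_{z'}A_s[z']x[z']$. Each weight $A_s[z']$ is available in $O(1)$ operations.
\end{enumerate}
\end{assumption}

An arithmetic operation has unit cost, and a number occupies one word. The problem data are read-only. The output is a write-only stream containing each pair $(z,x[z])$ once, and everything else counts as working memory. Constants $c,C$, and those implied by $\lesssim$ and $O(\cdot)$, may depend on the problem but not on $S$. Standard finite element estimates are used as in~\cite{BS}.

\subsection{The update rule}

Fix scales $s\le r$, let $D=r-s+1$, and consider
\begin{equation}\label{e-Phi}
\Phi(x)=\Lc_s(x)+\tfrac\omega2\norm{x-a}_0^2,\qquad x\in\Cc_s ,
\end{equation}
with an \emph{anchor} $a\in V_s$. Either $\omega=h_r^{-2}$, or $\omega=0$ and $r=S$. The penalty dominates at wavelengths above $h_r$, so a solver does not need grids coarser than $r$.

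In the constrained case we divide the slack of $x\ge0$ among the scales. Put $m_s(x)=x$ and $m_{r+1}(x)=0$. For $s<j\le r$, let $m_j(x)\in V_j$ have nodal values $\min\{x(t)\mid t\in\operatorname{supp}\phi_{j,z}\}$. Set $p_j(x)=m_j(x)-m_{j+1}(x)$. In the unconstrained case set $p_j=+\infty$. With a stepsize $\zeta>0$, the update is
\begin{equation}\label{e-update}
U(x)=x+\sum_{j=s}^r w_j,\qquad
w_j[z]=\max\Big\{-p_j(x)[z],\ -\frac{\zeta h_j^{2-d}}{D}\ip{\Phi'(x)}{\phi_{j,z}}\Big\},
\end{equation}
where $w_j\in V_j$ and $z$ ranges over the nodes not fixed by a boundary condition.

\begin{lemma}[Inner Contraction]\label{l-inner}
For a sufficiently small constant $\zeta$, the map $U$ preserves $\Cc_s$ and
\[
\Phi(U(x))-\min_{\Cc_s}\Phi\le(1-cD^{-3})\big(\Phi(x)-\min_{\Cc_s}\Phi\big).
\]
\end{lemma}
\begin{proof}See Section~\ref{p-inner}.\end{proof}

\begin{algorithm}[Anchored Multiscale Method]\label{alg}
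Choose a tolerance $\eta\in(0,1]$ and an integer $\beta\ge1$. Put $k=\lceil\log_2(1/\eta)\rceil$ and $x_{S+1}=0$. For $s=S,S-1,\dots,0$:
\begin{enumerate}
\item Set $D_s=\beta(s+k)$ and $r_s=\min\{S,s+D_s\}$.
\item Define $\Phi_s$ by \eqref{e-Phi} with $r=r_s$ and $a=x_{s+1}$. Take $\omega=h_{r_s}^{-2}$ if $s+D_s\le S$, and $\omega=0$ otherwise.
\item Starting from $x_{s+1}$, apply $K_s=\lceil C(1+D_s)^4\rceil$ updates to obtain $x_s$. Here $C$ is large enough that Lemma~\ref{l-inner} reduces the objective error by the factor $4^{-D_s}$.
\end{enumerate}
Return $x_0$.
\end{algorithm}

Algorithm~\ref{alg} specifies which numbers are computed. Section~\ref{s-cost} gives the order of evaluation that avoids storing them.

\section{Convergence to the fine-scale solution}\label{s-conv}

The anchor prevents long-wavelength corrections. It is harmless if a good coarse iterate becomes a good fine iterate after a change that is small in $L^2$.

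\begin{definition}[Local Transfer]\label{d-transfer}
The problems \eqref{Ps} have \emph{local transfer of order} $\gamma>0$ if there are constants $\alpha\in(0,1]$ and $\kappa\ge1$ such that, for all $s<S$, $s\le r\le S$, and $x\in\Cc_{s+1}$,
\begin{align}
\gap_s(x)&\le\kappa\big(\gap_{s+1}(x)+h_s^{2\gamma}\big),\label{e-T1}\\
\min_{y\in\Cc_s}\Big\{\gap_s(y)+\frac{\norm{y-x}_0^2}{2h_r^2}\Big\}
&\le\kappa\big(\gap_{s+1}(x)+h_s^{2\gamma}(h_s/h_r)^{2\alpha}\big).\label{e-T2}
\end{align}
\end{definition}

Any positive $\alpha$ and any finite $\kappa$ will do, because a larger $\beta$ compensates for both.

\begin{theorem}[Anchored Multiscale Error Bound]\label{t-error}
Assume local transfer of order $\gamma$, and let $4^{\alpha\beta-\gamma}\ge4\kappa$. Then, at every scale,
\begin{equation}\label{e-gs}
g_s:=\Phi_s(x_s)-\Lc_s(x_s^*)\lesssim h_s^{2\gamma}4^{-\alpha D_s}.
\end{equation}
In particular, $\norm{x_0-x_0^*}_1^2\lesssim\gap_0(x_0)\lesssim\eta^2h^{2\gamma}$.
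\end{theorem}

\begin{proof}
We have $\gap_s(x_s)\le g_s$, $\Phi_s(x_{s+1})=\Lc_s(x_{s+1})$, and $\min\Phi_s\ge\Lc_s(x_s^*)$. Step 3 therefore gives
\[
g_s\le\big(\min\Phi_s-\Lc_s(x_s^*)\big)+4^{-D_s}\gap_s(x_{s+1}).
\]
The first term vanishes if $\omega=0$, and otherwise it is bounded by \eqref{e-T2}. The second is bounded by \eqref{e-T1}. With $b_s=h_s^{2\gamma}4^{-\alpha D_s}$, we obtain $g_s\le2\kappa(g_{s+1}+b_s)$ for $s<S$. Since $b_{s+1}\le b_s/(4\kappa)$,
\[
g_s/b_s\le\tfrac12\,g_{s+1}/b_{s+1}+2\kappa .
\]
At the coarsest scale $\omega=0$ and $g_S/b_S\le\gap_S(0)$, which is a constant. This proves \eqref{e-gs}. The last claim follows from strong convexity and $\alpha\beta\ge1$.
\end{proof}

\section{Relation between the discretized and continuous problems}\label{s-rel}

We now derive local transfer from the way the problems \eqref{Ps} approximate \eqref{P}, whose solution is $f^*$. Without constraints, it suffices that the discrete solutions converge slightly faster in a slightly weaker norm.

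\begin{proposition}[Weak-Norm Convergence]\label{p-weak}
If $\Cc_s=V_s$ and $\norm{x_s^*-f^*}_{1-\alpha}\lesssim h_s^{\gamma+\alpha}$ for some $\alpha\in(0,1]$, then local transfer of order $\gamma$ holds with this $\alpha$.
\end{proposition}

\begin{proof}
Let $v=x_s^*-x_{s+1}^*$, and let $\Pi_r$ be the $L^2$ projection onto $V_r$. Interpolating its standard bounds on $L^2$ and $V$ gives
\[
\norm{\Pi_rv}_1+h_r^{-1}\norm{v-\Pi_rv}_0\lesssim h_r^{-\alpha}\norm v_{1-\alpha}\lesssim h_s^\gamma(h_s/h_r)^\alpha .
\]
Without constraints, $\gap_s(\cdot)\asymp\norm{\cdot-x_s^*}_1^2$. The choice $y=x+v-\Pi_rv$ has $y-x_s^*=x-x_{s+1}^*-\Pi_rv$, which proves \eqref{e-T2}. Taking $r=s$ gives $\norm v_1\lesssim h_s^\gamma$, which proves \eqref{e-T1}.
\end{proof}

For $H^2$-regular linear problems the hypothesis is the Aubin--Nitsche estimate, with $\alpha=\gamma=1$. The next result treats nonlinear problems discretized by one-point quadrature. Write $Jf=(f,\nabla f)$.

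\begin{proposition}[Quasilinear Problems]\label{p-quasi}
Let $\Cc=V$ and $\Lc(f)=\int_\Dc W(t,Jf)\,dt-\ip gf$ with $g\in V'$. Suppose that $\nabla_\xi^2W(t,\xi)$ is uniformly bounded and uniformly positive definite, and that $\nabla_\xi W$ is $C^{1,\theta}$ on bounded sets of $(t,\xi)$. Suppose that $f^*\in C^{1,\theta}\cap W^{1+\gamma,p}$, where $\theta,\gamma\in(0,1]$ and $p>2$. Define $\Lc_s$ by applying the barycentre rule to the integral of $W$ on each simplex. Then Assumption~\ref{a-main}(b) and local transfer of order $\gamma$ hold, and $\norm{x_s^*-f^*}_1\lesssim h_s^\gamma$.
\end{proposition}
\begin{proof}See Section~\ref{pf-quasi}.\end{proof}

Here Assumption~\ref{a-main}(c) asks for point values of $\nabla_\xi W$ and for the moments $\ip g{\phi_{s,z}}$.

With constraints, the proof of Proposition~\ref{p-weak} fails: the corrected point may be infeasible, and the gap is no longer quadratic. We compare proximal maps instead.

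\begin{proposition}[Nonnegativity Constraints]\label{p-obst}
Let $d\le2$, $V=H^1(\Dc;\mathbb R)$, $\Cc=\{f\ge0\}$, and $\Lc(f)=\frac12\norm{\nabla f}_0^2+F(f)$, where $F$ is convex with Lipschitz gradient on $L^2$. Suppose that $\Lc$ is strongly convex on $V$ and that $\nabla F(f^*)\in L^p$ for some $p>2$. Let $\Lc_s$ be the restriction of $\Lc$ to $V_s$. Then local transfer of order $1$ holds, and $\norm{x_s^*-f^*}_1\lesssim h_s$.
\end{proposition}
\begin{proof}See Section~\ref{pf-obst}.\end{proof}

No regularity of the set $\{f^*=0\}$ and no strict complementarity is required. After division by $\lambda$, example \eqref{e-example} with $d\le2$ satisfies these hypotheses and Assumption~\ref{a-main}.

\section{Cost in small memory}\label{s-cost}

\subsection{Recomputation on a grid hierarchy}

\begin{definition}[Multiscale Program]\label{d-program}
A \emph{multiscale program} of length $P$ is a list of arrays $a_1,\dots,a_P$, where $a_i$ is indexed by the grid at scale $\sigma(i)$ and has $O(1)$ words per entry. Each $a_i$ uses a fixed set of $O(1)$ earlier arrays $a_j$ with $|\sigma(j)-\sigma(i)|\le1$. The entry $a_i[z]$ is computed in $O(1)$ operations from the problem data and from entries of those arrays within $\ell^\infty$ distance $c_0h_{\sigma(i)}$ of $z$. Some arrays may be marked as \emph{summed}, which makes $\sum_za_i[z]$ available to all later arrays. The output is $a_P$.
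\end{definition}

Let $R(i)=\max_{j\ge i}\sigma(j)$ be the coarsest scale visited from step $i$ onward. Let $\nu(i)$ be one plus the number of summed arrays with index at least $i$.

\begin{theorem}[Recomputation]\label{t-sim}
There is a constant $C_0=C_0(c_0,d)$ such that, for every integer $m$ with $2^m\ge C_0P$, the output of a multiscale program can be produced exactly with $O(PS\,4^{md})$ words and
\begin{equation}\label{e-sim}
O\Big(\sum_{i=1}^P\nu(i)\,N_{\sigma(i)}\,(2P+1)^{\lfloor R(i)/m\rfloor-\lfloor\sigma(i)/m\rfloor}\Big)
\end{equation}
operations.
\end{theorem}
\begin{proof}See Section~\ref{pf-sim}.\end{proof}

A program that has no sums and never returns to a coarser grid is slowed by only a constant factor. For full multigrid, which returns to the coarsest grid in every cycle, \eqref{e-sim} gives a factor $N^\delta$ at polylogarithmic memory. Algorithm~\ref{alg} makes long returns only from scales whose arrays are small.

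\subsection{Linear time}

\begin{theorem}[Linear Time in Polylogarithmic Memory]\label{t-main}
Suppose that Assumption~\ref{a-main} and local transfer of order $\gamma$ hold, and fix $\delta\in(0,1]$. For every $\eta\in(0,1]$, one can output a feasible $x_0$ with
\[
\norm{x_0-x_0^*}_1\lesssim\eta h^\gamma
\]
in $O(\eta^{-\delta}N)$ operations and $\log^{O(1)}(N/\eta)$ words. In particular, the problems of Propositions~\ref{p-quasi} and~\ref{p-obst} are solved to discretization accuracy in $O(N)$ operations and $\log^{O(1)}N$ words.
\end{theorem}

\begin{proof}
The error bound is Theorem~\ref{t-error}. To bound the cost, we write \eqref{e-update} as a multiscale program with $O(D)$ arrays. One summed array gives the measurements, after which the derivatives of $\Phi$ at scale $s$ are local. The refinement identity
\[
\phi_{j+1,z}=\sum\nolimits_{z'}\phi_{j+1,z}(z')\,\phi_{j,z'}
\]
has nonnegative coefficients. It therefore gives local recursions from scale $j$ to $j+1$, both for the derivatives and for the minima of $x$ over supports. The partial sums $w_j+\dots+w_r$ are then formed by interpolation as $j$ decreases.

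Stage $s$ of Algorithm~\ref{alg} thus has $O((1+s+k)^5)$ arrays, at scales between $s$ and $r_s$, and $P=O((S+k)^6)$. Since $r_s$ is nondecreasing in $s$, an index $i$ in stage $s$ satisfies
\[
R(i)\le r_s\le(1+\beta)(s+k),\qquad \nu(i)=O((1+s+k)^5).
\]
Take the least $m$ with $2^m\ge C_0P$ and $(2P+1)^{1/m}\le2^{\delta/(2+2\beta)}$. Then $2^m=P^{O(1)}$, which gives the memory bound. By \eqref{e-sim}, the number of operations is at most
\[
CN\sum_{s\ge0}2^{-ds}(1+s+k)^{10}\,2^{\delta(s+k)/2}\lesssim2^{\delta k}N.\qedhere
\]
\end{proof}

\begin{corollary}[Problems Without Regularity]\label{c-rough}
Suppose only that Assumption~\ref{a-main} holds at scale $0$. For all fixed $\delta,a>0$, a feasible $x$ with $\gap_0(x)\le N^{-a}\gap_0(0)$ can be output in $O(N^{1+\delta})$ operations and $\log^{O(1)}N$ words.
\end{corollary}

\begin{proof}
By Lemma~\ref{l-inner}, $O(S^4)$ updates with $s=0$, $r=S$, and $\omega=0$ suffice. They form a program with $P=O(S^5)$. Apply Theorem~\ref{t-sim} with the least admissible $m$ such that $(2P+1)^{1/m}\le2^{\delta/2}$.
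\end{proof}

\section{Cost comparison with single-scale algorithms}\label{s-lower}

Corollary~\ref{c-rough} uses only the finest problem, and its cost is superlinear. We now show that superlinear cost is unavoidable in that setting. Consider
\begin{equation}\label{e-poisson}
\min\big\{\tfrac12\norm{\nabla f}_0^2-\ip gf\ \big|\ f\in H_0^1([0,1]^2)\big\},\qquad\norm g_0\le1,
\end{equation}
with $\Lc_s$ the restriction to $V_s$. Evaluating one partial derivative of $\Lc_s$ reveals exactly one number about the problem, the load $\ip g{\phi_{s,z}}$.

\begin{definition}[Single-Scale Algorithm]
A \emph{single-scale algorithm with $M$ bits} reads the finest loads $\ip g{\phi_{0,z}}$ one at a time, adaptively and with repetition allowed. It retains $M$ bits between reads, and may compute arbitrarily with those bits and the last value read. A step counter and a random string are free. It writes each nodal value once, in any order, and must succeed with probability at least $2/3$ for every $g$. Its cost is the worst-case number of reads.
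\end{definition}

Such an algorithm may build coarse grids internally, so the definition includes multigrid, fast transforms, and direct solvers applied to $(\mathrm P_0)$.

\begin{theorem}[Cost of Single-Scale Optimization]\label{t-lower}
Fix $a\ge3/2$, and let $\log^4N\le M\le N^{1/100}$. The least cost of a single-scale algorithm with $M$ bits that attains $\norm{x-x_0^*}_0\le h^a$ for \eqref{e-poisson} is
\[
\Theta\Big(\frac{N\log N}{\log M}\Big).
\]
\end{theorem}
\begin{proof}See Section~\ref{pf-lower}.\end{proof}

\begin{corollary}[Separation]\label{c-sep}
Consider the task of attaining both $\norm{x-f^*}_1\lesssim h$ and $\norm{x-x_0^*}_0\le h^{3/2}$ for \eqref{e-poisson} with polylogarithmically many bits. Algorithm~\ref{alg} does this in $O(N)$ operations. Every single-scale algorithm needs $\Omega(N\log N/\log\log N)$ operations.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{t-lower}. For the upper bound, $H^2$ regularity gives $\norm{x_s^*-f^*}_0+h_s\norm{x_s^*-f^*}_1\lesssim h_s^2$, so Proposition~\ref{p-weak} applies with $\alpha=\gamma=1$. Take $\eta=1$ and $\beta\ge4$ large enough for Theorem~\ref{t-error}. Let $\bar s$ be the least scale with $(1+\beta)\bar s>S$. By \eqref{e-gs},
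\[
\norm{x_s-x_{s+1}}_0^2\le2h_{r_s}^2g_s\lesssim h_s^4\quad(s<\bar s),\qquad
\norm{x_{\bar s}-x_{\bar s}^*}_0\lesssim h_{\bar s}2^{-\beta\bar s}\le h_{\bar s}^2 .
\]
Hence $\norm{x_0-x_0^*}_0\lesssim h_{\bar s}^2\lesssim h^{8/5}$, which is at most $h^{3/2}$ for large $N$.

Words of $O(\log N)$ bits suffice. An update consists of $O(S)$ linear steps of bounded norm, together with scalings by fixed powers of the mesh sizes. Rounding to accuracy $N^{-b}$ therefore adds at most $N^{-b+O(1)}$ to the bound in Lemma~\ref{l-inner}. For a large constant $b$ this is absorbed in \eqref{e-gs}, whose right side is at least $N^{-O(1)}$.
\end{proof}

\section{Conclusion}

A multiscale method can produce the solution of a discretized convex problem in linear time without storing it. The memory saving comes from recomputation, and the accuracy of the coarse problems keeps the recomputation cheap. At polylogarithmic memory, access to those problems is worth a factor of order $\log N/\log\log N$ on the Poisson task, against all single-scale algorithms.

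Several questions remain open. We do not know the least memory exponent, or whether the separation persists when only energy-norm accuracy $O(h)$ is required. Constraints in dimension three and above need a different inner solver, because the logarithmic Sobolev bound used in Lemma~\ref{l-inner} fails there.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{l-inner} (Inner contraction)}\label{p-inner}

The function $\Phi$ is uniformly smooth and strongly convex in the norm $\norm v_*^2=\norm v_1^2+h_r^{-2}\norm v_0^2$. For $w=(w_j)$ put $[w]^2=\sum_jh_j^{d-2}\sum_z|w_j[z]|^2$. The inverse inequality gives $\norm{\sum_jw_j}_*^2\lesssim D[w]^2$. Hence, for small $\zeta$,
\begin{equation}\label{e-model}
\Phi\Big(x+\sum\nolimits_jw_j\Big)\le\Phi(x)+\Big\langle\Phi'(x),\sum\nolimits_jw_j\Big\rangle+\frac D{2\zeta}[w]^2 .
\end{equation}
The update minimizes the right side over the \emph{admissible} $w$, those with $w_j\ge-p_j(x)$.

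In the constrained case $\sum_jp_j(x)=x$, so $U(x)\ge0$. Also $p_j(x)\ge0$. Indeed, $\phi_{j+1,z'}(z)>0$ implies $\operatorname{supp}\phi_{j,z}\subset\operatorname{supp}\phi_{j+1,z'}$, so $m_{j+1}(x)(z)$ is an average of numbers that are at most $m_j(x)(z)$. Thus $w=0$ is admissible.

Let $y$ minimize $\Phi$, and put $e=y-x$. For $s\le j\le r$, let $e_j=\Pi_je$ in the unconstrained case and $e_j=m_j(y)-m_j(x)$ in the constrained case. Then $e_s=e$ and
\begin{equation}\label{e-ej}
\norm{e-e_j}_0^2\lesssim Dh_j^2\norm e_1^2 .
\end{equation}
This is standard for $\Pi_j$. In the constrained case, $e_j[z]$ lies between the extreme values of $e$ on $\operatorname{supp}\phi_{j,z}$. On each cell, $|e-e_j|$ is therefore at most the oscillation of $e$ on the block $B$ of adjacent cells. For $d\le2$, the discrete Sobolev inequality~\cite[\S4.9]{BS} bounds the square of this oscillation by $C(1+j-s)h_j^{2-d}\norm{\nabla e}_{L^2(B)}^2$. Summing over cells gives \eqref{e-ej}.

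Set $e_{r+1}=0$ and $\hat w_j=e_j-e_{j+1}$. Then $\sum_j\hat w_j=e$, and \eqref{e-ej} gives $[\hat w]^2\lesssim D^2\norm e_*^2$. In the constrained case $\hat w_j=p_j(y)-p_j(x)$, so $\theta\hat w$ is admissible for all $\theta\in[0,1]$. By \eqref{e-model} and strong convexity,
\[
\Phi(U(x))\le\Phi(x)-\theta\big(\Phi(x)-\Phi(y)\big)-c\theta\norm e_*^2+C\theta^2D^3\norm e_*^2 .
\]
Take $\theta$ to be a small multiple of $D^{-3}$.\qed

\subsection{Proof of Proposition \ref{p-quasi} (Quasilinear problems)}\label{pf-quasi}

We first record two standard consequences of Shneiberg's lemma~\cite[Appendix]{ABES}. That lemma states that an operator which is bounded between two complex interpolation scales, and invertible at an interior parameter, is invertible at nearby parameters. The neighbourhood and the bound on the inverse depend only on the given bounds.

\begin{lemma}[Ritz Projections]\label{l-ritz}
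Let $a$ be a symmetric coercive form on $V$ that is bounded on $W^{1,p}\times W^{1,p'}$ for all $1<p<\infty$. Let $R_s$ be the $a$-orthogonal projection onto $V_s$.
\begin{enumerate}
\item[(i)] For $p$ close to $2$, the maps $R_s$ are uniformly bounded in $W^{1,p}$.
\item[(ii)] If $a(u,v)=\int AJu\cdot Jv$ with $A$ H\"older continuous, then $\norm{v-R_sv}_{1-\alpha}\lesssim h_s^\alpha\norm{v-R_sv}_1$ for all small $\alpha>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
All spaces carry the boundary condition of $V$. Let $Z$ be the Scott--Zhang projection onto $V_s$. The form $\tilde a(u,v)=a(Zu,Zv)+a(u-Zu,v-Zv)$ is coercive on $V$ and bounded on $W^{1,p}\times W^{1,p'}$, uniformly in $s$. Its operator is therefore uniformly invertible for $p$ near $2$. Since $\tilde a(R_su,v)=a(u,Zv)$, this proves (i).

In (ii), $a$ is bounded on $H^{1+\alpha}\times H^{1-\alpha}$ for small $|\alpha|$, because $A$ is a multiplier on $H^{|\alpha|}$. Shneiberg's lemma shows that $a(\cdot,\psi)=\ell$ implies $\norm\psi_{H^{1+\alpha}}\lesssim\norm\ell_{(H^{1-\alpha})'}$. Now use $\ell(v-R_sv)=a(v-R_sv,\psi-Z\psi)$ and $\norm{\psi-Z\psi}_1\lesssim h_s^\alpha\norm\psi_{H^{1+\alpha}}$.
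\end{proof}

Let a bar denote the mean over each simplex, so that $\Lc_s(v)=\int W(\bar t,\overline{Jv})-\ip gv$. Assumption~\ref{a-main}(b) holds because $\norm{\overline{Jv}}_0\asymp\norm v_1$ on $V_s$.

Write $B=\nabla_\xi W$, $B^*(t)=B(t,Jf^*(t))$, and $A(t)=\nabla^2_\xi W(t,Jf^*(t))$. Apply Lemma~\ref{l-ritz} with this $A$, and put $e=R_sf^*-f^*$. Decrease $p$ until (i) applies, and then decrease $\theta$ until $2(1+\theta)\le p$. For small $\alpha\le\min\{\gamma\theta,\theta^2\}$,
\begin{equation}\label{e-ritz}
\norm e_{W^{1,p}}\lesssim h_s^\gamma,\qquad\norm e_{1-\alpha}\lesssim h_s^{\gamma+\alpha}.
\end{equation}

Let $\xi=\overline{JR_sf^*}$ and $E=h_s+|\xi-Jf^*|+|Je|$, so that $\norm E_{L^p}\lesssim h_s^\gamma$. Expanding about $(t,Jf^*(t))$ gives
\[
B(\bar t,\xi)=B^*(t)+\partial_tB(t,Jf^*(t))(\bar t-t)+A(t)(\xi-Jf^*(t))+O(E^{1+\theta}).
\]
For $|\xi-Jf^*|\le1$ this is Taylor's theorem, and otherwise it follows from the Lipschitz bound on $B(t,\cdot)$. Both coefficient functions vary by $O(h_s^{\theta^2})$ on a simplex. Moreover, $\bar t-t$ has mean zero and $\xi-Jf^*$ has mean $\overline{Je}$. Averaging, with $\Sigma=B^*+AJe$, gives
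\[
\norm{B(\bar t,\xi)-\overline\Sigma}_0\lesssim h_s^{\gamma+\alpha}.
\]
Also $\Sigma-B(\bar t,\xi)=O(E)$, so $\norm{\Sigma-\overline\Sigma}_0\lesssim h_s^\gamma$.

For $v\in V_s$, optimality of $f^*$ and the definition of $R_s$ give $\ip gv=\int\Sigma\cdot Jv$. Therefore
\[
\ip{\Lc_s'(R_sf^*)}v=\int\big(B(\bar t,\xi)-\overline\Sigma\big)\cdot Jv+\int(\overline\Sigma-\Sigma)\cdot(Jv-\overline{Jv})\lesssim h_s^{\gamma+\alpha}\norm v_1 ,
\]
since $\norm{Jv-\overline{Jv}}_0\lesssim h_s\norm v_1$. Strong convexity yields $\norm{x_s^*-R_sf^*}_1\lesssim h_s^{\gamma+\alpha}$. Both claims now follow from \eqref{e-ritz} and Proposition~\ref{p-weak}.\qed

\subsection{Proof of Proposition \ref{p-obst} (Nonnegativity constraints)}\label{pf-obst}

We use the $H^2$ regularity of the obstacle problem~\cite[Ch.~IV]{KS}, which applies up to the boundary after even reflection. Suppose that $y\ge0$ solves the variational inequality for $-\Delta$ with load $q\in L^2$. Then $y\in H^2$ satisfies the Neumann condition, and
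\begin{equation}\label{e-LS}
-\Delta y=q+\lambda=q\,\mathbf 1_{\{y>0\}},\qquad\lambda\ge0,\quad\lambda y=0 .
\end{equation}
In particular $f^*\in H^2$ and $\Lc'(f^*)\in L^2$. The nodal interpolant of $f^*$ is feasible, so interpolation estimates give $0\le\Lc(x_s^*)-\Lc(f^*)\lesssim h_s^2$. This proves \eqref{e-T1} and the $H^1$ error bound.

Let $R_s$ be the Ritz projection for $a(u,v)=\int\nabla u\cdot\nabla v+\int u\int v$, and decrease $p>2$ until Lemma~\ref{l-ritz}(i) applies. Duality and $W^{2,p'}$ regularity of the Neumann problem on $\Dc$ give
\begin{equation}\label{e-Lp}
\norm{v-R_sv}_{L^p}\lesssim h_s^2\norm{\nabla^2v}_{L^p},
\end{equation}
and the same holds with $2$ in place of $p$. Put $\alpha=1-2/p$.

\begin{lemma}[Proximal Error]\label{l-prox}
Let $x\in L^2$ and $\tau\ge h_s^2$. Let $y$ and $y_s$ minimize $\Lc+\norm{\cdot-x}_0^2/(2\tau)$ over $\Cc$ and $\Cc_s$. Then
\[
\norm{y-y_s}_0\lesssim h_s^{1+\alpha}\tau^{(1-\alpha)/2}+h_s\tau^{-1/2}\norm{x-y}_0 .
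\]
\end{lemma}

\begin{proof}
\emph{Splitting the solution.} The function $y$ satisfies \eqref{e-LS} with $q=(x-y)/\tau-\nabla F(y)$. Write $q=q_1+q_2$ with $q_1=-\nabla F(f^*)\in L^p$. Strong monotonicity gives $\mu\norm{y-f^*}_0\le\norm{x-y}_0/\tau$, and hence
\[
Q:=\norm{q_2}_0\lesssim\norm{x-y}_0/\tau .
\]
Solving Neumann problems for the mean-free parts of $q_i\mathbf 1_{\{y>0\}}$ gives $y=y^1+y^2$ with $\norm{\nabla^2y^1}_{L^p}\lesssim1$ and $\norm{\nabla^2y^2}_0\lesssim Q$.

\emph{Approximate complementarity.} Let $\lambda_z=\ip\lambda{\phi_{s,z}}\ge0$. Define $\tilde y\in\Cc_s$ by $\tilde y[z]=0$ if $\lambda_z>0$, and $\tilde y[z]=y(z)$ otherwise. We bound the discarded values by a version of the growth estimate of Baiocchi and Nitsche; see~\cite{NOS}.

Approximate the even extensions of $y^1$ and $y^2$ by affine functions on the cube $B_z$ of half-width $2h_s$ about $z$. This gives an affine $\ell$ with $|y-\ell|\le\epsilon_z$ on $B_z$, where
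\[
\epsilon_z\lesssim h_s^{2-d/p}\norm{\nabla^2y^1}_{L^p(B_z)}+h_s^{2-d/2}\norm{\nabla^2y^2}_{L^2(B_z)} .
\]
If $\lambda_z>0$, then $y(t)=0$ at some $t\in\operatorname{supp}\phi_{s,z}$. Since $y\ge0$, we get $\ell(z)=2\ell(t)-\ell(2t-z)\le3\epsilon_z$, and so $y(z)\le4\epsilon_z$. Together with \eqref{e-Lp} and nodal interpolation estimates, this shows that $w=R_sy-\tilde y$ satisfies $|w[z]|\le w^1[z]+w^2[z]$ for nonnegative $w^1,w^2\in V_s$ with
\[
\norm{w^1}_{L^p}\lesssim h_s^2,\qquad\norm{w^2}_0\lesssim h_s^2Q .
\]

\emph{Truncation.} Let $b=h_s^{1+\alpha}\tau^{(1-\alpha)/2}\ge h_s^2$, and let $T$ apply $u\mapsto\operatorname{sign}(u)(|u|-b)_+$ at each node. From $(u-b)_+^2\le b^{2-p}u^p$ for $u\ge0$, and the inverse inequality,
\begin{equation}\label{e-Tw}
\sqrt\tau\,\norm{Tw}_1\lesssim\frac{\sqrt\tau}{h_s}\norm{Tw}_0\lesssim h_s\sqrt\tau\big((h_s^2/b)^{p/2-1}+Q\big)=b+h_s\sqrt\tau\,Q=:\mathcal E .
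\end{equation}
Set $e=R_sy-y_s-Tw$ and $v=Te$. Since $e=\tilde y-y_s+(w-Tw)$ and $|w-Tw|\le b$, every nonzero $v[z]$ has the strict sign of $\tilde y[z]-y_s[z]$.

Let $\hat\lambda_z\ge0$ be the multipliers of the discrete problem. We have $\lambda_z\tilde y[z]=\hat\lambda_zy_s[z]=0$, and so $(\lambda_z-\hat\lambda_z)v[z]\le0$ at every node. Subtracting the two optimality conditions, tested with $v$, gives
\[
\ip{\nabla(e+Tw)}{\nabla v}+\tau^{-1}\ip{y-y_s}v+\ip{\nabla F(y)-\nabla F(y_s)}v\le0 .
\]
The stiffness matrix is a graph Laplacian with nonnegative edge weights. At the nodes, $v$ and $e-v$ are nondecreasing functions of $e$. Hence $\ip{\nabla e}{\nabla v}\ge\norm{\nabla v}_0^2$.

Write $y-y_s=v+\chi$. Then $\chi=(y-R_sy)+Tw+(e-v)$ has $\norm\chi_0\lesssim\mathcal E$. Strong convexity of $\Lc$, applied to $y_s+v$ and $y_s$, now gives
\[
\mu\norm v_1^2+\tau^{-1}\norm v_0^2\le\norm{Tw}_1\norm v_1+C(1+\tau^{-1})\norm\chi_0\norm v_0 .
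\]
Thus $\norm v_0\lesssim\sqrt\tau\norm{Tw}_1+\norm\chi_0\lesssim\mathcal E$ by \eqref{e-Tw}, and so $\norm{y-y_s}_0\lesssim\mathcal E$.
\end{proof}

It remains to prove \eqref{e-T2}. Denote its left side by $\Gamma_s^2$. Define $\Gamma_{s+1}$ and $\Gamma$ in the same way for $(\mathrm P_{s+1})$ and \eqref{P}, with the same $x$ and $h_r$. The Moreau envelope with parameter $\tau$ has derivative $-\norm{x-y(\tau)}_0^2/(2\tau^2)$~\cite[Thm.~3.1.4]{AGS}, where $y(\tau)$ is the proximal point, and it tends to the optimal value as $\tau\to\infty$. Therefore
\[
\Gamma^2=\int_{h_r^2}^\infty\frac{\norm{x-y(\tau)}_0^2}{2\tau^2}\,d\tau ,
\]
and likewise for the discrete problems. For $j\in\{s,s+1\}$ with $j\le r$, Minkowski's inequality and Lemma~\ref{l-prox} give
\[
|\Gamma_j-\Gamma|\le Ch_j(h_j/h_r)^\alpha+C(h_j/h_r)\Gamma .
\]
If $h_r/h_s$ exceeds a large constant, the last term is at most $\Gamma/2$. Then $\Gamma_s\lesssim\Gamma_{s+1}+h_s(h_s/h_r)^\alpha$, and \eqref{e-T2} follows from $\Gamma_{s+1}^2\le\gap_{s+1}(x)$. Otherwise \eqref{e-T2} follows from \eqref{e-T1} by taking $y=x$.\qed

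\subsection{Proof of Theorem \ref{t-sim} (Recomputation)}\label{pf-sim}

First suppose that all required sums are already known.

\emph{Bands and tiles.} Let $B\ge0$ be the least integer with $(B+2)m\ge S$. For $b<B$, \emph{band} $b$ consists of the scales $bm\le s<(b+1)m$. The \emph{$b$-tiles} are the dyadic cubes of side $\ell_b=h_{(b+2)m}$, with faces assigned so that they partition $\Dc$. Band $B$ consists of all scales $s\ge Bm$, and its only tile is $\Dc$.

For a $b$-tile $Q$ with $b<B$, put $u_b=(c_0+2)2^{-m}\ell_b$ and
\[
Q_i=\{t\in\Dc\mid\operatorname{dist}_\infty(t,Q)\le(P+1-i)u_b\},\qquad0\le i\le P .
\]
For $b=B$ put $Q_i=\Dc$. Choose $C_0$ so large that $(P+1)u_b\le\ell_b$ and $|Q_0|\le2|Q|$.

\emph{The procedures.} For a $b$-tile $Q$, the call $\textsc{Fill}(Q,j)$ stores $a_i$ on $Q_i$ for every $i\le j$ in band $b$. It assumes that the arrays of band $b+1$ with index at most $j$ are stored on $Q_0$. It processes its indices $i$ in increasing order, as follows.
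\begin{enumerate}
\item If $a_i$ uses an array in band $b-1$, perform a \emph{round}. That is, for each $(b-1)$-tile $Q'$ within distance $c_0h_{\sigma(i)}$ of $Q_i$, call $\textsc{Fill}(Q',i-1)$, copy the entries in $Q'$ that $a_i$ uses, and release the memory of that call.
\item Compute $a_i$ on $Q_i$.
\end{enumerate}
For $b<B$, both $h_{\sigma(i)}$ and $\ell_{b-1}$ are at most $2^{-m}\ell_b$. The choice of $u_b$ therefore ensures that $Q_0'\subset Q_{i-1}$ and that all entries needed in step 2 lie in $Q_{i-1}$. For $b=B$ these inclusions are trivial. Thus each recursive call has its inputs, and the procedure is correct by induction.

The call $\textsc{Stream}(Q)$ first runs $\textsc{Fill}(Q,P)$. If $a_P$ is in band $b$, it writes the entries of $a_P$ in $Q$. Otherwise it calls $\textsc{Stream}(Q')$ for each $(b-1)$-tile $Q'\subset Q$ in turn, which is valid because $Q_0'\subset Q_P$. We run $\textsc{Stream}(\Dc)$.

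\emph{Memory.} At most one tile per band is held at any time. It holds $O(P)$ arrays of $O(4^{md})$ entries each, and there are at most $S$ bands.

\emph{Time.} Fix an index $i$ in band $b_0$. Let $v_b$ be the total volume of the $b$-tiles $Q$, counted over all calls $\textsc{Fill}(Q,j)$ with $j\ge i$. Then $v_B=1$. The calls made by $\textsc{Stream}$ contribute at most $1$ to $v_{b-1}$. Every other contribution comes from a round for an index larger than $i$ in band $b$, and such an index exists only if $bm\le R(i)$. A call on $Q$ makes at most $P$ rounds, each of volume at most $2|Q|$. Hence
\[
v_{b-1}\le1+2Pv_b\quad\text{if }bm\le R(i),\qquad v_{b-1}\le1\quad\text{otherwise}.
\]
It follows that $v_{b_0}\le(2P+1)^{\lfloor R(i)/m\rfloor-\lfloor\sigma(i)/m\rfloor}$. In total, $O(v_{b_0}N_{\sigma(i)})$ entries of $a_i$ are evaluated.

Copying costs no more than evaluation. Each call also spends $O(P)$ operations scanning indices. A call made in a round evaluates at least $2^{md}\ge P$ entries, which pays for its scan. The same holds for each writing call of $\textsc{Stream}$ below the top band, and these make up at least half of the calls of $\textsc{Stream}$ below that band. The single top call costs $O(P)$, which is covered by \eqref{e-sim}.

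\emph{Sums.} For each summed index $j$, in increasing order, run the procedure on $a_1,\dots,a_j$ and add up its output instead of writing it. Then run it on the whole program. The sums occupy $O(P)$ words, and $a_i$ takes part in $\nu(i)$ runs.\qed

\subsection{Proof of Theorem \ref{t-lower} (Cost of single-scale optimization)}\label{pf-lower}

Let $n=1/h$ be large, and index the interior nodes by $\{1,\dots,n-1\}^2$. The stiffness matrix is the five-point Laplacian, and we write $G$ for its inverse. Nodes in $[n/4,3n/4)^2$ are \emph{central}. For central $z\ne z'$,
\begin{equation}\label{e-green}
G(z,z')=-\tfrac1{2\pi}\log|z-z'|+H_z(z')+O(|z-z'|^{-2}),
\end{equation}
where $H_z$ is $(C/n)$-Lipschitz on the central nodes. Indeed, the random walk potential kernel equals $\frac2\pi\log|z|+\mathrm{const}+O(|z|^{-2})$~\cite[Thm.~4.4.4]{LL}. Adding a quarter of its translate to $G(z,\cdot)$ gives a discrete harmonic function whose boundary values have bounded oscillation, and the interior difference estimate~\cite[\S6.3]{LL} applies to that function.

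For a power of two $\rho\in[n^{0.8},n^{0.9}]$, divide the central nodes into $n^2/(4\rho^2)$ dyadic \emph{$\rho$-squares}. Call an output at a central node \emph{premature} if fewer than half of the entries in its square have been read.

\begin{lemma}[Premature Outputs]\label{l-prem}
Let $b$ have independent standard normal entries, and let $1\le k\le n^{0.03}$. Consider a deterministic procedure that reads finitely many entries of $b$ and writes values $X[z]$. With probability at least $1-2^{-k}$, either some output has $|X[z]-(Gb)[z]|>n^{3/4}$, or premature outputs occur in fewer than $C_1k^2$ squares. Here $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\epsilon>0$ be a small constant, fixed below, and let $\lambda=C_2\sqrt k/\epsilon$ with $C_2$ large. As the procedure runs, select each premature output whose node is at distance at least $\lambda\rho$ from the nodes already selected. A selected node excludes $O(\lambda^2)$ squares. Premature outputs in $C_1k^2$ squares therefore yield $k$ selected nodes $z_1,\dots,z_k$.

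When $z_i$ is selected, let an observer learn $Y_i=(Gb)[z_i]+\epsilon\rho\,\xi_i$, where the $\xi_i$ are independent standard normal variables. Each observation, whether a read or a $Y_j$, is a linear function of $(b,\xi)$ chosen from earlier observations. Conditionally on the past, $(Gb)[z_i]$ is thus normal with variance
\begin{equation}\label{e-var}
\min_{c\in\mathbb R^{i-1}}\ \sum_{z\text{ unread}}\Big(G(z_i,z)-\sum_{j<i}c_jG(z_j,z)\Big)^2+\epsilon^2\rho^2|c|^2 .
\end{equation}

We claim that \eqref{e-var} is at least $c_*^2\rho^2$ for an absolute $c_*>0$. This is clear if $|c|\ge1/\epsilon$. Otherwise, \eqref{e-green} shows that $\sum_jc_jG(z_j,\cdot)$ oscillates on the square of $z_i$ by at most
\[
C(\sqrt k/\epsilon)(1/\lambda+\rho/n)\le C/C_2+o(1).
\]
On that square, and for $|z-z_i|\ge\rho/100$, the bracket in \eqref{e-var} is then within $C/C_2+o(1)$ of $\frac1{2\pi}(u-\log|z-z_i|)$ for some constant $u$. The nodes of the square with $|z-z_i|<\rho/100$ or $|u-\log|z-z_i||\le10^{-3}$ lie in a small disc and a thin annulus, and there are fewer than $\rho^2/4$ of them. At least $\rho^2/4$ unread nodes remain. For large $C_2$, the bracket is bounded away from zero at each of them, which proves the claim.

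Take $\epsilon=c_*/8$. The value $X[z_i]$ is determined by the past, so $|Y_i-X[z_i]|\le2\epsilon\rho$ has conditional probability at most $1/4$. The probability that $k$ nodes are selected and all satisfy this inequality is at most $4^{-k}$. On the other hand, this event occurs whenever $k$ nodes are selected, their errors are at most $n^{3/4}\le\epsilon\rho$, and all $|\xi_i|\le1$. The last condition is independent of $b$ and has probability at least $2^{-k}$. The lemma follows.
\end{proof}

\emph{Lower bound.} It suffices to treat $a=3/2$ and algorithms of cost $T\le N\log N$.

\emph{Step 1: random data.} Let $b$ be standard normal, and let $g\in V_0$ have loads $c_3h^2b[z]$. The eigenvalues of the mass matrix are of order $h^2$, so for a small constant $c_3$ we have $\norm g_0\le1$ with probability $1-o(1)$. The discrete solution is $c_3h^2Gb$. If the algorithm succeeds, its rescaled output $X=x/(c_3h^2)$ satisfies $\sum_z|X[z]-(Gb)[z]|^2\lesssim n^3$. At most $O(n^{3/2})$ nodes then have error above $n^{3/4}$.

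Mark each node independently with probability $n^{-1.55}$. With probability $1-o(1)$, none of these nodes is marked and every square, for every $\rho$, contains a mark. We may therefore fix the marks and the algorithm's random string so that every square contains a mark and, with probability at least $1/2$ over $b$, all marked nodes are written with error at most $n^{3/4}$. From now on we ignore unmarked outputs.

\emph{Step 2: reads at one length scale.} For each $\rho$, divide the run into \emph{$\rho$-blocks} of $M^3\rho^2$ consecutive reads. An output belongs to the block of the preceding read, or to the first block if there is none. Call a $\rho$-square \emph{prepared} if at least half of its entries are read before its first output and within the same $\rho$-block.

A block with a fixed starting time and memory state is a procedure of the kind in Lemma~\ref{l-prem}. Apply the lemma with $k=2M$ to all of the at most $2^M(T+1)S$ choices of state, time, and $\rho$. The total exceptional probability is $o(1)$. Hence there is an input $b$ for which, for every $\rho$, each block contains the first outputs of at most $4C_1M^2$ unprepared squares. The number of unprepared $\rho$-squares is then at most
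\[
4C_1M^2\Big(\frac T{M^3\rho^2}+1\Big)\le\frac{n^2}{8\rho^2},
\]
by the bounds on $T$, $M$, and $\rho$. At least $n^2/(8\rho^2)$ squares are prepared. The set $\mathcal Y_\rho$ of reads that prepare them satisfies $|\mathcal Y_\rho|\ge n^2/16$.

\emph{Step 3: different length scales need different reads.} Let $\rho<\rho'$. Suppose that a read belongs to both $\mathcal Y_\rho$ and $\mathcal Y_{\rho'}$, and that its node lies in the squares $Q\subset Q'$. The read precedes the first output in $Q'$, which occurs no later than the first output in $Q$. The read and the first output in $Q$ share a $\rho$-block. So the read lies in the $\rho$-block that contains the first output in $Q'$. There is one such block for each $Q'$, and therefore
\[
|\mathcal Y_\rho\cap\mathcal Y_{\rho'}|\le M^3\rho^2\cdot\frac{n^2}{4\rho'^2}.
\]
Choose $L\gtrsim\log N/\log M$ values of $\rho$ with successive ratios at least $M^2$. Each $\mathcal Y_\rho$ shares at most $n^2/(2M)\le n^2/32$ reads with the sets for all larger chosen values. Hence $T\ge Ln^2/32\gtrsim N\log N/\log M$.

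\emph{Upper bound.} Now let $b$ denote the load vector, whose entries are bounded. For a dyadic square $Q$ of nodes, let $Q^+$ be the concentric square of three times the side, intersected with the interior nodes. Let $\operatorname{far}(Q)$ be the restriction to $Q$ of $G(b\,\mathbf 1_{(Q^+)^c})$.

For $z\notin Q^+$, the function $G(\cdot,z)$ is discrete harmonic in the rectangle $Q^+$. Expand its values on the four sides in discrete sine modes. Sides on $\partial\Dc$ carry zero data, and the other sides are at least one side length of $Q$ away from $Q$. By separation of variables, the $j$th mode is damped on $Q$ by a factor $e^{-cj}$. For any fixed $a'$, these functions thus lie within $N^{-a'}$ of one space of dimension $O(\log N)$. Consequently $\operatorname{far}(Q)$ can be stored and accumulated, to any fixed polynomial accuracy, in $O(\log^2N)$ bits.

Traverse, depth first, a tree of dyadic squares whose sides shrink by a factor of about $M^{1/16}$ at each level. At the root, $\operatorname{far}=0$. Given $\operatorname{far}(Q)$, one pass over $Q^+$ yields $\operatorname{far}(Q')$ for all children $Q'$, because $(Q')^+\subset Q^+$. At a single node, at most nine further reads give the output. Errors only add along the tree, so a large $a'$ gives accuracy $h^a$. The memory is $O(M^{1/8}\log^3N)\le M$ bits. Each of the $O(\log N/\log M)$ levels uses $O(N)$ reads.\qed

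\end{document}
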